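\documentclass[a4paper,12pt]{article}
\usepackage[top=3.25cm,bottom=3.25cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\Var}{\mathrm{Var}_\rho}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Excess Risk Bound for\\
Conditional Meta-Learning with Biased Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

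\begin{abstract}
\noindent Conditional meta-learning with biased regularization uses the side
information of a task to choose the center of its regularizer. Denevi, Pontil and
Ciliberto bounded the excess risk of this method when the choice is learned by
averaged stochastic gradient descent. Their proof rests on three separate results
about the inner problem: the stability of its minimizer, the differential calculus
of its Moreau envelope, and a bound on the gradient of that envelope. We replace all
three by one elementary inequality, applied to three perturbations of the inner
objective. In particular, no stability estimate is needed: resampling a datapoint
leaves the expected minimum value unchanged, and this cancellation gives the
generalization bound directly. The proof is self-contained and recovers the theorem
with the same assumptions, estimator and constants.
\end{abstract}

\section{Introduction}

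Biased regularization transfers knowledge between tasks by penalizing the distance
of each task's weight vector from a learned bias. Denevi, Ciliberto, Grazzi and
Pontil \cite{DCGP} learned a common bias by stochastic gradient descent (SGD) on the
minimum value of the regularized empirical risk. Denevi, Pontil and Ciliberto
\cite{DPC} then allowed the bias to depend on side information. Their main result
\cite[Thm.~4]{DPC} bounds the excess risk after $T$ tasks of $n$ points by a term of
order $n^{-1/2}$, which measures how well the side information predicts the target
vectors, plus a term of order $T^{-1/2}$.

The longest step of their proof links the empirical and the expected risk of the
inner algorithm. It uses algorithmic stability \cite{BE,SSSS}: one solves the inner
problem on two neighboring datasets, bounds the distance between the solutions, and
converts that distance into a generalization bound. This is also the route of the
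textbook treatment \cite[Ch.~13]{SB}, of the analysis of minibatch proximal methods
in \cite{WWS}, and of the later work on conditional representation learning
\cite{DPC2}. Two further results, from \cite{BC} and \cite{DCGP}, are then imported
to show that the meta-objective is suitable for SGD. In this work we solve the inner
problem only once, and ask how suboptimal its solution can be for a perturbed
objective. The answer takes two lines and covers all three steps.

\paragraph{Contributions and organization.}
After fixing the setting in Sec.~\ref{sec:setting}, we make two simplifications in
Sec.~\ref{sec:values}. First, we remove the stability argument, using instead the
fact that two identically distributed datasets have the same expected minimum value.
Second, we show that the inequality used for this purpose also gives everything SGD
needs, with no derivatives or subdifferentials. In Sec.~\ref{sec:algorithm} we deduce
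\cite[Thm.~4]{DPC} from one chain of inequalities. Sec.~\ref{sec:conclusion}
concludes, and App.~\ref{app} checks integrability. Citations serve only for
attribution and comparison; no proof below depends on them.

\section{Conditional meta-learning with biased regularization}
\label{sec:setting}

In this section we recall the framework of \cite{DPC}.

\paragraph{Inner algorithm.}
A task is a distribution $\mu$ on $\mathcal X\times\mathcal Y\subseteq\R^d\times\R$.
Given a loss $\ell$, a point $z=(x,y)$ and a dataset $Z=(z_i)_{i=1}^n$, write
\[
f_z(w)=\ell(\scal{x}{w},y),\qquad
\cR_\mu(w)=\E_{z\sim\mu}\,f_z(w),\qquad
\cR_Z(w)=\frac1n\sum_{i=1}^n f_{z_i}(w).
\]
For $\la>0$ and a bias $\theta\in\R^d$, the inner objective, its minimizer and its
minimum value are
\begin{equation}\label{eq:inner}
F_{\theta,Z}(w)=\cR_Z(w)+\frac\la2\|w-\theta\|^2,\quad
A(\theta,Z)=\argmin F_{\theta,Z},\quad
\Delta(\theta,Z)=\min F_{\theta,Z}.
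\end{equation}

\begin{assumption}\label{ass:loss}
Every function $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\mathcal X$ lies in
the ball of radius $R$ about the origin.
\end{assumption}

\noindent Put $G=LR$. Under Asm.~\ref{ass:loss}, each $f_z$ is convex and
$G$-Lipschitz. Hence $F_{\theta,Z}$ is $\la$-strongly convex and has a unique
minimizer on $\R^d$.

\paragraph{Conditioning functions.}
An environment $\rho$ is a distribution over pairs $(\mu,s)$, where $s\in\Ss$ is side
information about the task $\mu$. Given $(\mu,s)$, the dataset $Z$ has law $\mu^n$.
Let $w_\mu$ be a minimizer of $\cR_\mu$. The transfer risk of a conditioning function
$\tau:\Ss\to\R^d$ and the ideal risk, which is taken to be finite, are
\[
\ee_\rho(\tau)=\E_{(\mu,s)\sim\rho}\,\E_{Z\sim\mu^n}\,\cR_\mu\big(A(\tau(s),Z)\big),
\qquad
\ee_\rho^*=\E_{(\mu,s)\sim\rho}\,\cR_\mu(w_\mu).
\]
The accuracy of $\tau$ is measured by
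$\Var(\tau)^2=\E_{(\mu,s)\sim\rho}\,\|w_\mu-\tau(s)\|^2$. Evaluating the inner
objective at $w_\mu$ and taking expectations gives
\begin{equation}\label{eq:comparator}
\E\,\Delta(\tau(s),Z)\le\ee_\rho^*+\frac\la2\Var(\tau)^2 .
\end{equation}

\section{The advantage of comparing minimum values}
\label{sec:values}

In this section we derive all that we need about the inner algorithm from one fact:
its output nearly minimizes every Lipschitz perturbation of its objective.
Inequalities of this kind are well known. A version for convex perturbations drives
the analysis of Follow-the-Regularized-Leader in \cite[Sec.~4]{McM}, and
\cite[Prop.~4.32]{BS} is a counterpart for distances between solutions.

\begin{lemma}[Perturbing the inner objective]\label{lem}
Let Asm.~\ref{ass:loss} hold and let $w=A(\theta,Z)$. If $F':\R^d\to\R$ is such that
$F'-F_{\theta,Z}$ is $c$-Lipschitz, then
\[
F'(w)\le\inf F'+\frac{c^2}{2\la}.
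\]
\end{lemma}

\begin{proof}
From $w$ to any point $u$, the function $F=F_{\theta,Z}$ increases by at least
$\frac\la2\|u-w\|^2$, by strong convexity,\footnote{For $0<r<1$ we have
$0\le F(w+r(u-w))-F(w)\le r\,(F(u)-F(w))-\frac\la2r(1-r)\|u-w\|^2$. Divide by $r$
and let $r\to0$.} while $F'-F$ decreases by at most $c\|u-w\|$. Hence
\[
F'(u)-F'(w)\ge\frac\la2\|u-w\|^2-c\|u-w\|\ge-\frac{c^2}{2\la}.\qedhere
\]
\end{proof}

\noindent We use three perturbations: deleting the data, moving the bias, and
resampling one point.

\begin{proposition}[Properties of the inner problem]\label{prop}
Let Asm.~\ref{ass:loss} hold, fix $\theta\in\R^d$, and write $w=A(\theta,Z)$ and
$g=\la(\theta-w)$. For every dataset $Z$ and every $\theta'\in\R^d$,
\begin{gather}
\|g\|\le G,\label{eq:norm}\\
\Delta(\theta,Z)\le\Delta(\theta',Z)+\scal{g}{\theta-\theta'}.\label{eq:bias}
\end{gather}
Moreover, for every task $\mu$, in expectation over $Z\sim\mu^n$,
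\begin{equation}\label{eq:gen}
\E\,\cR_\mu(w)\le\E\,\Delta(\theta,Z)+\frac{2G^2}{\la n}.
\end{equation}
\end{proposition}

\begin{proof}
Each statement is Lemma~\ref{lem} for a different $F'$.

\smallskip\noindent\emph{Delete the data.} Take $F'(u)=\frac\la2\|u-\theta\|^2$, so
that $c=G$ and $\inf F'=0$. Since $F'(w)=\|g\|^2/(2\la)$, the lemma is
\eqref{eq:norm}.

\smallskip\noindent\emph{Move the bias.} Take $F'=F_{\theta',Z}$. The difference
\[
F'(u)-F_{\theta,Z}(u)=\la\scal{u-\theta}{\theta-\theta'}+\frac\la2\|\theta-\theta'\|^2
\]
is affine in $u$, with $c=\la\|\theta-\theta'\|$. Its last term equals $c^2/(2\la)$,
so it cancels in the lemma and leaves \eqref{eq:bias}.

\smallskip\noindent\emph{Resample one point.} Take $F'=F_{\theta,Z'}$, where $Z'$ is
$Z$ with $z_1$ replaced by an independent $z'\sim\mu$. The difference is
$(f_{z'}-f_{z_1})/n$, so $c=2G/n$ and the lemma reads
\begin{equation}\label{eq:swap}
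\Delta(\theta,Z)+\frac{f_{z'}(w)-f_{z_1}(w)}{n}\le\Delta(\theta,Z')+\frac{2G^2}{\la n^2}.
\end{equation}
Take expectations. The two minimum values cancel, because $Z$ and $Z'$ have the same
law. By independence, $\E f_{z'}(w)=\E\,\cR_\mu(w)$. Since $w$ is symmetric in
$z_1,\dots,z_n$, we also have $\E f_{z_1}(w)=\E\,\cR_Z(w)\le\E\,\Delta(\theta,Z)$.
Multiplying by $n$ gives \eqref{eq:gen}.
\end{proof}

\paragraph{Minimum values vs stability.}
The stability proofs in \cite[App.~A]{DPC} and \cite[Ch.~13]{SB} also resample one
point, a device we take from \cite{BE}. They then proceed in three stages. The
optimality of both $A(\theta,Z)$ and $A(\theta,Z')$ bounds the distance between these
vectors. The Lipschitz property, used a second time, turns the distance into a
difference of losses. Finally, a renaming of the samples \cite[Lemma~7]{BE}
identifies the mean of that difference with the generalization error. In
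\eqref{eq:swap}, by contrast, the test loss and the training loss of the \emph{same}
vector $w$ appear at once. The second minimizer is never introduced, so there is no
distance to bound or to convert, and the constant $2G^2/(\la n)$ is unchanged.
Another use of exchangeability that departs from standard stability is due to
Mourtada and Ga\"iffas \cite[Thm.~1]{MG}, whose bound involves the minimizers on
enlarged samples. We have not seen the cancellation in \eqref{eq:swap} used for this
purpose before.

\begin{remark}[Fixed conditioning function]
Combining \eqref{eq:gen} at $\theta=\tau(s)$ with \eqref{eq:comparator}, for
$\la=2G/(\Var(\tau)\sqrt n)$, gives
$\ee_\rho(\tau)-\ee_\rho^*\le2G\,\Var(\tau)/\sqrt n$. This is \cite[Thm.~1]{DPC}.
\end{remark}

\section{Excess risk of the meta-algorithm}
\label{sec:algorithm}

We now turn to the estimator of \cite{DPC}. Given a feature map $\Phi:\Ss\to\R^k$, it
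searches among the functions $s\mapsto M\Phi(s)+b$, which we write as
\[
\tau_W(s)=W\psi(s),\qquad W=(M,b)\in\R^{d\times(k+1)},\qquad
\psi(s)=\begin{pmatrix}\Phi(s)\\1\end{pmatrix}.
\]

\begin{assumption}\label{ass:feature}
The feature map is bounded in norm by $K$.
\end{assumption}

\paragraph{The estimator.}
Let $(\mu_t,s_t,Z_t)_{t=1}^T$ be independent, with $(\mu_t,s_t)\sim\rho$ and
$Z_t\sim\mu_t^n$. Starting from $W_1=0$, with step size $\gamma$,
\cite[Alg.~1]{DPC} computes
\begin{equation}\label{eq:alg}
\theta_t=\tau_{W_t}(s_t),\qquad
g_t=\la\big(\theta_t-A(\theta_t,Z_t)\big),\qquad
W_{t+1}=W_t-\gamma\,g_t\,\psi(s_t)^\top,
\end{equation}
and returns the average $\overline W=\frac1T\sum_{t=1}^TW_t$. We denote the Frobenius
norm by $\|\cdot\|_F$.

\begin{theorem}[Excess risk of the learned conditioning function, {\cite[Thm.~4]{DPC}}]
\label{thm}
Let Asm.~\ref{ass:loss} and Asm.~\ref{ass:feature} hold, and fix any $W=(M,b)$ with
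$0<\Var(\tau_W)<\infty$. Run \eqref{eq:alg} with
\begin{equation}\label{eq:tuning}
\la=\frac{2RL}{\Var(\tau_W)\sqrt n},\qquad
\gamma=\frac{\|W\|_F}{LR\sqrt{K^2+1}\,\sqrt T}.
\end{equation}
Then, in expectation over the training tasks,
\[
\E\,\ee_\rho(\tau_{\overline W})-\ee_\rho^*\le
\frac{2RL\,\Var(\tau_W)}{\sqrt n}+\frac{LR\sqrt{K^2+1}\,\|W\|_F}{\sqrt T}.
\]
\end{theorem}

\noindent The condition on $\Var(\tau_W)$ says only that $\la$ in \eqref{eq:tuning}
is a positive real number, and is implicit in \cite{DPC}.

\begin{proof}
Let $r_t=\scal{g_t}{\theta_t-\tau_W(s_t)}$. Expanding the update \eqref{eq:alg} and
using \eqref{eq:norm},
\[
\|W_{t+1}-W\|_F^2\le\|W_t-W\|_F^2-2\gamma r_t+\gamma^2G^2(K^2+1).
\]
If $W\ne0$, summing over $t$ gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^Tr_t\le\frac{\|W\|_F^2}{2\gamma T}+\frac{\gamma G^2(K^2+1)}{2}
=\frac{G\sqrt{K^2+1}\,\|W\|_F}{\sqrt T}.
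\end{equation}
If $W=0$, then $\gamma=0$ and every $W_t$ and $r_t$ vanishes, so the final bound in
\eqref{eq:regret} still holds.

Now let $(\mu,s,Z)$ be a test task with its side information and dataset, independent
of the training tasks. Then
\begin{align*}
\E\,\ee_\rho(\tau_{\overline W})-\frac{2G^2}{\la n}
&\overset{\rm(a)}{\le}\E\,\Delta(\tau_{\overline W}(s),Z)
\overset{\rm(b)}{\le}\frac1T\sum_{t=1}^T\E\,\Delta(\tau_{W_t}(s),Z)\\
&\overset{\rm(c)}{=}\frac1T\sum_{t=1}^T\E\,\Delta(\theta_t,Z_t)
\overset{\rm(d)}{\le}\ee_\rho^*+\frac\la2\Var(\tau_W)^2+\frac1T\sum_{t=1}^T\E\,r_t .
\end{align*}
The four steps are justified as follows.
\begin{itemize}
\item[(a)] Apply \eqref{eq:gen} conditionally on $(\overline W,\mu,s)$.
\item[(b)] Average \eqref{eq:bias} over $t$, with $\theta=\tau_{\overline W}(s)$ and
$\theta'=\tau_{W_t}(s)$. The vector $g$ does not depend on $t$, so the inner products
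sum to zero.
\item[(c)] The matrix $W_t$ depends only on the first $t-1$ tasks, so $(W_t,s,Z)$ and
$(W_t,s_t,Z_t)$ have the same law.
\item[(d)] By \eqref{eq:bias}, $\Delta(\theta_t,Z_t)\le\Delta(\tau_W(s_t),Z_t)+r_t$.
Now use \eqref{eq:comparator}.
\end{itemize}
For $\la$ as in \eqref{eq:tuning}, both $2G^2/(\la n)$ and $\frac\la2\Var(\tau_W)^2$
equal $G\,\Var(\tau_W)/\sqrt n$. Together with \eqref{eq:regret} and $G=LR$, this
proves the theorem.
\end{proof}

\paragraph{Proposed vs original proof.}
The use of $\Delta$ as an intermediate quantity and the comparison
\eqref{eq:comparator} come from \cite{DCGP,DPC}. The telescoping sum
\eqref{eq:regret} is the usual one for online gradient descent \cite{Zin}, and steps
(b) and (c) are the usual online-to-batch conversion \cite{CCG}. We have written
these out in full. The saving lies in what supports them. Besides the stability
argument, the proof in \cite{DPC} needs the convexity, differentiability and gradient
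formula of the Moreau envelope \cite[Prop.~12.29]{BC}, the chain rule, and the
gradient bound of \cite[Prop.~4]{DCGP}. Of this theory, only the two classical
inequalities \eqref{eq:norm} and \eqref{eq:bias} matter, and both are instances of
the lemma that already gives generalization. We never need to know that the direction
$g_t\psi(s_t)^\top$ is a gradient.

\begin{remark}[General losses and kernels]
The proof uses the loss only through the fact that each $f_z$ is convex and
$G$-Lipschitz, and it never uses the dimension $k$. Hence Thm.~\ref{thm} holds for
arbitrary convex $G$-Lipschitz losses, with $G$ in place of $LR$. It also holds for
bounded feature maps into a separable Hilbert space, with the Hilbert--Schmidt norm
in place of $\|\cdot\|_F$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We proved the excess risk bound of \cite{DPC}, with its original constants, from one
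perturbation inequality and a telescoping sum. Like \cite[Thm.~4]{DPC} itself, our
argument concerns the exact inner minimizer \eqref{eq:inner}. A natural next question
is whether the fine-tuning variant mentioned in \cite[Rem.~4]{DPC}, whose
unconditional analysis in \cite{DCGP} goes through duality and approximate
subgradients, admits an equally short treatment.

\appendix

\section{Integrability}
\label{app}

As in \cite{DPC}, all maps are understood to be measurable. We check that the
expectations above, and in particular those cancelled in \eqref{eq:swap}, require no
additional moment assumption.

Replacing $\ell(a,y)$ by $\ell(a,y)-\ell(0,y)$ changes neither the algorithms, nor
$w_\mu$, nor any difference $\cR_\mu(u)-\cR_\mu(w_\mu)$. We may therefore assume that
$|f_z(u)|\le G\|u\|$; the sign of the loss was never used. The deterministic bound
\eqref{eq:norm} gives $\|A(\theta,Z)\|\le\|\theta\|+G/\la$. Thus $\Delta(\theta,Z)$
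and $f_z(A(\theta,Z))$ are bounded, uniformly in $z$ and $Z$, whenever $\theta$ ranges
over a bounded set. This covers Prop.~\ref{prop}. In Thm.~\ref{thm} we have
$\|W_t\|_F\le\gamma TG\sqrt{K^2+1}$ and $\|\psi(s)\|\le\sqrt{K^2+1}$, so every bias
and every $r_t$ in the proof is bounded. Finally, $\cR_\mu(w_\mu)$ remains integrable
after the replacement, because
$\E\|w_\mu\|\le\Var(\tau_W)+\|W\|_F\sqrt{K^2+1}<\infty$.

\end{document}
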